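\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]

\newcommand{\FS}{\mathrm{FS}}
\newcommand{\MAT}{P_{\mathcal{I}}^c(E)}

\title{On the linear description of the\\
cardinality constrained matroid polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Given a matroid and a list of admissible cardinalities, the cardinality
constrained matroid polytope is spanned by the incidence vectors of the
independent sets of admissible size. Maurras and Stephan~\cite{MS} showed that
it is described by the rank inequalities, nonnegativity, two cardinality
bounds, and the rank induced forbidden set inequalities. We give a short proof
from the matroid axioms. A point outside the polytope is compared with a
nearest point in a slice of the polytope. One exchange of elements shows that
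the coordinates in which the first point is larger determine a violated
inequality. The proof needs neither the greedy algorithm, nor linear
programming duality, nor Edmonds' description of the matroid polytope.
\end{abstract}

\section{Introduction}

A \emph{matroid} $M=(E,\mathcal{I})$ consists of a finite set $E$ and a
nonempty family $\mathcal{I}$ of \emph{independent} subsets of $E$. The family
is closed under taking subsets and satisfies the \emph{augmentation axiom}: if
$I,J\in\mathcal{I}$ and $|I|<|J|$, then $I+e\in\mathcal{I}$ for some
$e\in J\setminus I$. Here $I+e$ and $I-e$ stand for $I\cup\{e\}$ and
$I\setminus\{e\}$. Loops are allowed. The \emph{rank} $r(F)$ of $F\subseteq E$
is the largest size of an independent subset of $F$. We write
$\bar F:=E\setminus F$ and $x(F):=\sum_{e\in F}x_e$, and we denote the
incidence vector of $I$ by $\chi^I$ and that of $\{e\}$ by $\chi^e$.

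Fix a \emph{cardinality sequence} $c=(c_1,\dots,c_m)$ of $m\ge2$ integers with
$0\le c_1<\dots<c_m\le r(E)$. The \emph{cardinality constrained matroid
polytope} is
\[
\MAT:=\operatorname{conv}\bigl\{\chi^I : I\in\mathcal{I},\
|I|\in\{c_1,\dots,c_m\}\bigr\}.
\]
Two special cases are classical. For $c=(0,1,\dots,r(E))$ we get the matroid
polytope, whose linear description is due to Edmonds~\cite{Edmonds1971}. The
case in which every subset of $E$ is independent was settled by
Maurras~\cite{Maurras77} and Camion and Maurras~\cite{CM82}, and independently
by Gr\"otschel~\cite{Groetschel}.

Maurras and Stephan~\cite[Theorem 2.1]{MS} proved that, in general, $\MAT$ is
the solution set of the system
\begin{gather}
\FS_F(x):=(c_{p+1}-r(F))\,x(F)-(r(F)-c_p)\,x(\bar F)\le c_p\,(c_{p+1}-r(F))
\nonumber\\
\text{whenever } F\subseteq E,\ 1\le p<m, \text{ and } c_p<r(F)<c_{p+1},
\label{eq:FS}
\end{gather}
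\vspace{-0.7cm}
\begin{align}
c_1\le x(E)&\le c_m, \label{eq:bounds}\\
x(F)&\le r(F) &&(\emptyset\ne F\subseteq E), \label{eq:rank}\\
x_e&\ge 0 &&(e\in E). \label{eq:nn}
\end{align}
They call \eqref{eq:FS} the \emph{rank induced forbidden set
inequalities}.\footnote{In \cite{MS} the range of $p$ is printed as starting at
$0$, but $c_0$ is not defined. Reading $c_0=0$ only adds inequalities
$c_1x(F)\le r(F)\,x(E)$, which follow from \eqref{eq:bounds} and
\eqref{eq:rank}.}

Clearly \eqref{eq:bounds}--\eqref{eq:nn} are valid for $\MAT$. For
\eqref{eq:FS}, note that $\FS_F(x)$ increases strictly with $x(F)$, decreases
strictly with $x(\bar F)$, and equals the right-hand side when
\begin{equation}\label{eq:points}
\bigl(x(F),x(\bar F)\bigr)=(c_p,\,0)\qquad\text{or}\qquad
\bigl(x(F),x(\bar F)\bigr)=\bigl(r(F),\,c_{p+1}-r(F)\bigr).
\end{equation}
An independent set $I$ with $|I|\le c_p$ has $|I\cap F|\le c_p$ and
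$|I\setminus F|\ge0$. One with $|I|\ge c_{p+1}$ has $|I\cap F|\le r(F)$ and
$|I\setminus F|\ge c_{p+1}-r(F)$. In both cases $\chi^I$ satisfies
\eqref{eq:FS}.

The substance of the theorem is that the system is complete. The proof in
\cite{MS} takes an arbitrary valid inequality, runs through three levels of
cases according to the signs of its entries, and appeals to Edmonds' theorem.
The result was extended to polymatroids by Stephan and Spiegelberg~\cite{SS};
see also Maurras, Spiegelberg, and Stephan~\cite{MSS}. Fujishige and
Ma{\ss}berg~\cite{FM} then derived such descriptions from a general condition,
called dual consistency, on the linear programs that belong to the individual
cardinalities. For polymatroids this condition comes from the greedy algorithm.

The contribution of this note is a more elementary proof, for which we borrow
three ideas. Working between the two admissible cardinalities next to $x(E)$ is
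done in \cite{FM} and in the separation routine of \cite{MS}. Reading off a set
from the signs of a nearest point comes from Fujishige's theorem on the
minimum-norm base~\cite{Fujishige} (see also \cite[Theorem 3]{CJK}). Improving
a convex combination of independent sets by exchanges goes back to
Cunningham~\cite{Cunningham}. No result of these papers is used.

Section~2 contains the proof, followed by its adaptation to polymatroids. In
Section~3 we compare it with the approach through the greedy algorithm.

\section{Polyhedral analysis of $\MAT$}

We use the augmentation axiom in the following form.
\begin{enumerate}
\item[$(*)$] \emph{If $I\in\mathcal{I}$, $F\subseteq E$, and
$|I\cap F|<\min\{|I|,r(F)\}$, then $I+e-f\in\mathcal{I}$ for some
$e\in F\setminus I$ and $f\in I\setminus F$.}
\end{enumerate}
Indeed, since $|I\cap F|<r(F)$, we can augment $I\cap F$ by an element
$e\in F\setminus I$. The resulting independent set has at most $|I|$ elements,
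so we can augment it from $I$ until it has exactly $|I|$. It then misses just
one element $f$ of $I$, and $f\notin F$.

\subsection{A complete linear description}

\begin{Theorem}[Maurras and Stephan]\label{T:main}
A point $x\in\mathbb{R}^E$ belongs to $\MAT$ if and only if it satisfies
\eqref{eq:FS}--\eqref{eq:nn}.
\end{Theorem}

\begin{proof}
Validity was checked above. Let $x$ satisfy \eqref{eq:FS}--\eqref{eq:nn}, and
choose $p$ with $c_p\le x(E)\le c_{p+1}$. The set
\[
Q:=\operatorname{conv}\bigl\{\chi^I : I\in\mathcal{I},\
|I|\in\{c_p,c_{p+1}\}\bigr\}\cap\{y : y(E)=x(E)\}
\]
is a compact subset of $\MAT$. It is nonempty, because there are independent
sets of both sizes. Let $y$ be a point of $Q$ nearest to $x$ in the Euclidean
norm, and write it as a convex combination $y=\sum_i\lambda_i\chi^{I_i}$ with
$\lambda_i>0$, $I_i\in\mathcal{I}$, and $|I_i|\in\{c_p,c_{p+1}\}$. Suppose that
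$y\ne x$, and put
\[
F:=\{e\in E : x_e>y_e\}.
\]
Since $x(E)=y(E)$, the set $F$ is nonempty, and
\begin{equation}\label{eq:strict}
x(F)>y(F),\qquad x(\bar F)<y(\bar F).
\end{equation}

We claim that $|I_i\cap F|=\min\{|I_i|,r(F)\}$ for every $i$. Otherwise $(*)$
gives an independent set $I_i+e-f$ of size $|I_i|$ with $e\in F$ and
$f\notin F$. Moving weight $\varepsilon\in(0,\lambda_i]$ from $I_i$ to this set
yields the point $y+\varepsilon(\chi^e-\chi^f)\in Q$, whose squared distance
from $x$ is
\[
\|x-y\|^2-2\varepsilon\bigl[(x_e-y_e)+(y_f-x_f)\bigr]+2\varepsilon^2 .
\]
The bracket is positive by the definition of $F$. So for small $\varepsilon$
the new point is nearer to $x$ than $y$ is. This contradiction proves the
claim.

By the claim and \eqref{eq:strict}, $x$ violates an inequality of the system:
\begin{enumerate}
\item[(a)] If $r(F)\le c_p$, then $|I_i\cap F|=r(F)$ for all $i$. Hence
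$x(F)>y(F)=r(F)$, contrary to \eqref{eq:rank}.
\item[(b)] If $r(F)\ge c_{p+1}$, then $I_i\subseteq F$ for all $i$. Hence
$x(\bar F)<y(\bar F)=0$, contrary to \eqref{eq:nn}.
\item[(c)] If $c_p<r(F)<c_{p+1}$, then every $\chi^{I_i}$ is of one of the two
types in \eqref{eq:points}. Hence $\FS_F(x)>\FS_F(y)=c_p(c_{p+1}-r(F))$,
contrary to \eqref{eq:FS}.
\end{enumerate}
Therefore $x=y\in\MAT$.
\end{proof}

\subsection{Polymatroids}

The same argument gives the extension studied in \cite{SS,MSS}. Let
$g:2^E\to\mathbb{Z}$ be nondecreasing and submodular with $g(\emptyset)=0$, let
$c_m\le g(E)$, and put
$U:=\{u\in\mathbb{Z}_+^E : u(F)\le g(F)\text{ for all }F\subseteq E\}$.

\begin{Theorem}
The convex hull of the vectors $u\in U$ with $u(E)\in\{c_1,\dots,c_m\}$ is
described by \eqref{eq:FS}--\eqref{eq:nn} with $g$ in place of $r$.
\end{Theorem}

\begin{proof}
The validity check and the proof of Theorem~\ref{T:main} apply with the vectors
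$u\in U$ in place of the vectors $\chi^I$, once we know two facts:
\begin{enumerate}
\item[(i)] $u(E)$ takes each of the values $0,1,\dots,g(E)$ on $U$.
\item[(ii)] If $u\in U$ and $u(F)<\min\{u(E),g(F)\}$, then
$u+\chi^e-\chi^f\in U$ for some $e\in F$ and $f\notin F$.
\end{enumerate}
Call $T\subseteq E$ \emph{tight} for $u\in U$ if $u(T)=g(T)$. By submodularity,
unions and intersections of tight sets are tight. If $u$ is maximal in $U$,
then every element lies in a tight set, so $u(E)=g(E)$. Lowering the entries of
$u$ one unit at a time gives (i).

For (ii), let $T_e$ be the smallest tight set containing $e$, and let $T_e:=E$
if there is none. Any $e\in F$ and $f\in T_e\setminus F$ with $u_f>0$ will do,
since no tight set contains $e$ without $f$. Suppose there is no such pair. As
$u(\bar F)>0$, no $T_e$ with $e\in F$ equals $E$, so all these sets are tight.
Their union $T\supseteq F$ is tight as well, and $u$ vanishes on
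$T\setminus F$. Thus $u(F)=u(T)=g(T)\ge g(F)$, a contradiction.
\end{proof}

\section{Concluding remarks}

The shortest other proof known to us is the one obtained by specializing the
approach of \cite{FM} to matroids. Write $x(E)=(1-\delta)c_p+\delta c_{p+1}$
with $0\le\delta\le1$, and rearrange the system into the inequalities
\[
x(F)\le(1-\delta)\min\{c_p,r(F)\}+\delta\min\{c_{p+1},r(F)\}
\qquad(F\subseteq E).
\]
It remains to split $x$ into points of the base polytopes of two truncations of
$M$. One can quote Edmonds' theorem and the theorem on sums of polymatroids
\cite[Chapters 40 and 44]{Schrijver}, but these carry the difficulty. A direct
argument passes to a separating objective function, sorts its entries, runs the
greedy algorithm for both cardinalities, and certifies optimality by a common
dual solution on the chain of level sets. The proof of Theorem~\ref{T:main}
replaces these steps, and the rearrangement, by one set $F$ and one exchange.
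Beyond the matroid axioms it needs only that a nonempty compact set has a point
nearest to $x$. Its three final cases correspond to the three families
\eqref{eq:rank}, \eqref{eq:nn}, and \eqref{eq:FS}, and Edmonds' theorem comes
out as a special case.

The argument also locates a cutting plane. Before the cases (a)--(c), it uses
nothing about $x$ except \eqref{eq:bounds}. So for any $x\notin\MAT$ within the
cardinality bounds, the set $F$ and its rank name a violated inequality. For
separation in strongly polynomial time we refer to \cite[Section 2.3]{MS}.

Finally, property $(*)$ fails for the common independent sets of two matroids,
so the proof does not extend to matroid intersection. Fujishige and
Ma{\ss}berg~\cite{FM} showed that the description conjectured for cardinality
constrained (poly)matroid intersection is in fact not complete.

\end{document}
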